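\documentclass[aps,prl,reprint,amssymb]{revtex4-1}
\usepackage{amsmath,braket}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\wick}[1]{{:}#1{:}}

\begin{document}
\title{Nearly Maximal Superadditivity with Limited Entanglement Assistance\\ for Channels of Additive Classical Capacity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Zhu, Zhuang and Shor found a quantum channel whose classical capacity is additive, but becomes superadditive when a limited amount of entanglement is supplied. For a channel of additive classical capacity, this effect is worth at most $P$ bits per use when $P$ ebits per use are available. We show that this limit can be approached, and that almost all of the gain can be hidden from any prescribed number of channel uses. Given $n$, $P_0$ and a small $\eps>0$, we construct a finite-dimensional channel, depending on these parameters, with additive classical capacity $\eps$. For every $P\le P_0$, assistance by $P$ ebits per use raises its $n$-shot capacity by at most $\eps P$, and its regularized capacity by at least $(1-\eps)P$. For $n=1$ the channel can be chosen so that two shots already gain $P/33$. The construction is probabilistic and the dimensions are very large.
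\end{abstract}
\maketitle

The capacity of a classical memoryless channel is determined by an optimization over one use of the channel~\cite{Shannon}. For a quantum channel, the classical capacity $\C$ is instead a limit of optimizations over more and more uses~\cite{HSW}. Hastings showed that the limit is needed, because inputs entangled across uses can outperform product inputs~\cite{Hastings}. This is called superadditivity.

Entanglement can also be shared in advance with the receiver. With an unlimited supply, a formula for one use again gives the capacity~\cite{BSST}. Shor found the capacity $\C_P$ with $P$ ebits per use, and his formula is regularized~\cite{Shor}. Zhu, Zhuang and Shor then proved that $\C_P$ can be superadditive even if $\C$ is additive~\cite{ZZS}. With Hsieh, they extended this to other trade-offs~\cite{ZZHS}. Their theorem gives a strict inequality at some $P$. It does not say how large the gain can be, or how many uses are needed to see it.

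Much more is now known without assistance. Building on work of Collins and Youn~\cite{Collins}, Wang constructed channels with arbitrarily small Holevo capacity and arbitrarily large two-shot capacity~\cite{Wang}. There are also deterministic constructions with large gaps~\cite{explicit}. In these examples it is $\C$ itself that is large and superadditive. One can restore additivity by offering the sender a classical channel of the same capacity, as in Ref.~\cite{ZZS}, but this makes the one-shot capacity large as well.

In this work we keep $\C$ additive and close to zero. We show that preshared entanglement can then be almost worthless for inputs entangled over at most $n$ uses, and yet be worth almost one bit per ebit for longer blocks. No channel gains more than one bit per ebit. The number $n$ is arbitrary and the channel depends on it, as in the theorem of Cubitt \textit{et al.} on quantum capacity~\cite{Cubitt}.

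We first fix notation. All systems are finite dimensional and logarithms are binary. We write $S$ for the von Neumann entropy, $h$ for the binary entropy, $\|\cdot\|_\alpha$ for the Schatten norms and $\|\cdot\|$ for the operator norm. The \emph{deficit} of a state $\omega$ on a system $B$ is
\[
\Delta(\omega)=\log|B|-S(\omega).
\]
For a channel $\N$ with output $O$, Shor's formula is
\begin{equation}\label{eq:shor}
\C^{(1)}_P(\N)=\max\Big[S\Big(\sum_ip_i\N(\rho_i)\Big)-\sum_ip_iS(O|R)_i\Big].
\end{equation}
The maximum is over ensembles with $\sum_ip_iS(\rho_i)\le P$. The $i$th conditional entropy is evaluated on $(\N\otimes\I_R)(\phi_i)$, where $\phi_i$ purifies $\rho_i$. The $k$-shot capacity is $\C_P^{(k)}(\N)=\C^{(1)}_{kP}(\N^{\otimes k})/k$, and $\C_P=\sup_k\C_P^{(k)}$. We omit the subscript when $P=0$. Mixing ensembles shows that $\C_P^{(k)}$ is concave in $P$.

Every channel obeys $\C_P\le\C+P$~\cite{Shor,ZZS}. So if $\C$ is additive, meaning that $\C=\C^{(1)}$, then
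\begin{equation}\label{eq:window}
\C\le\C_P^{(k)}\le\C_P\le\C+P .
\end{equation}
Our result is that both outer inequalities can be nearly tight at once.

\begin{theorem}\label{thm:main}
(Main Theorem) Let $n\ge1$ be an integer, $P_0>0$ and $0<\eps\le1/10$. There is a channel $\N$ with
\begin{equation}\label{eq:a}
\C(\N)=\C^{(1)}(\N)=\eps
\end{equation}
such that, for all $k\le n$ and $P\ge0$,
\begin{equation}\label{eq:b}
\C_P^{(k)}(\N)\le\C(\N)+\eps P,
\end{equation}
whereas for all $0\le P\le P_0$,
\begin{equation}\label{eq:c}
\C_P(\N)\ge\C(\N)+(1-\eps)P.
\end{equation}
If $n=1$, the channel can be chosen so that also
\begin{equation}\label{eq:d}
\C_P^{(2)}(\N)\ge\C(\N)+P/33\qquad(0\le P\le P_0).
\end{equation}
\end{theorem}

Thus $\C_P-\C_P^{(n)}\ge(1-2\eps)P$ on the whole interval $[0,P_0]$, and by Eq.~(\ref{eq:window}) the coefficient cannot exceed 1. The choice $P=P_0=\eps^{-1/2}$ gives a sequence of channels, each of additive classical capacity, with $\C_P^{(n)}\to0$ and $\C_P\to\infty$. For $n=1$ we even get $\C_P^{(2)}\to\infty$.

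The idea is to start from channels whose outputs have a large deficit only when many are used together, and to encrypt these outputs. The key is made by measuring a second input in a random basis. It is just long enough to erase every deficit that the sender can produce, so the unassisted capacity is small. A receiver who is entangled with the second input learns the key, at one ebit per key bit. For few uses there is almost nothing to decrypt. For many uses he recovers a deficit nearly as large as the key. Unlocking a randomized channel with preshared entanglement goes back to retrocorrectable and rocket channels~\cite{rocket}.

We now list what we require of the channels to be encrypted, and construct them later. Fix $\eps$ and $n$. Constants in $O(\cdot)$ depend only on these two numbers. There will be an order $\alpha\in(1,2]$, also depending only on them, and we put $\nu=1-1/\alpha$. For each large integer $m$ we need a finite family of channels $\Psi_t^{A\to B}$, $t\in V$, where $B$ consists of $b=O(m)$ qubits, and a number
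\begin{equation}\label{eq:crange}
m/5\le c\le m\log82,
\end{equation}
with three properties. Here $\Psi_{\mathbf t}=\Psi_{t_1}\otimes\dots\otimes\Psi_{t_\ell}$ for $\mathbf t\in V^\ell$.

(1) If $k\le n$ and $\mathbf t\in V^k$, then for every pure input on $A^kR$ the output of $\Psi_{\mathbf t}\otimes\I_R$ satisfies
\[
kb-S(B^k|R)\le k\eps+\eps S(R).
\]

(2) For every $\ell$, every $\mathbf t\in V^\ell$ and every system $R$, each output $\omega$ of $\Psi_{\mathbf t}\otimes\I_R$ satisfies
\[
\|\omega\|_\alpha\le2^{\nu\ell(c+\eps m/20-b)}.
\]

(3) For some $\ell$, some $\mathbf t\in V^\ell$ and some pure input $\rho$,
\[
\Delta(\Psi_{\mathbf t}(\rho))\ge\ell\,[\,c-\eps m/20-O(\log m)\,].
\]
If $n=1$, this also holds for some input with $\ell=2$, once $c$ is replaced by $m/5$.

We encrypt with the short Pauli keys of Ambainis and Smith~\cite{AS}. For any $d$ there are Pauli operators $W_1,\dots,W_d$ on $B$ such that
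\begin{equation}\label{eq:twirl}
\T_d(Y)=\frac1d\sum_{z=1}^dW_zYW_z^\dagger
\end{equation}
multiplies each nonidentity Pauli operator by a number of modulus at most $\sqrt{5b/d}$. Indeed, by Hoeffding's inequality a uniformly random list fails with probability at most $2\cdot4^be^{-5b/2}<1$.

Let $d$ be the least power of two with
\begin{equation}\label{eq:key}
d\ge5b\,2^{c+\eps m/20}\Big(\frac6{\eps\nu}\Big)^{1/\nu}.
\end{equation}
Let $K$ be a register of dimension $d$. Let $\{U_f\}$ be its Clifford group modulo phases, which is a unitary 2-design~\cite{DLT}. Define channels from $KB$ to $B$ by
\[
\mathcal K_f(Y)=\sum_{z=1}^dW_z\bra{z}U_fYU_f^\dagger\ket{z}^KW_z^\dagger .
\]
The label $f$ is drawn uniformly and given to the receiver in a register $F$. For $t\in V$ this defines a channel from $KA$ to $O=FB$,
\[
\N_t(\rho)=\E_f\,\ket f\!\bra f\otimes\mathcal K_f\big((\I_K\otimes\Psi_t)(\rho)\big).
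\]
We add two channels $\N_\pm$ with the constant outputs $(I/|F|)\otimes\tau_\pm$. Here $\tau_\pm=(I\pm\kappa Z)/2^b$, the operator $Z$ is a nonidentity Pauli operator, and $\kappa\in(0,1)$ is tuned so that $\Delta(\tau_\pm)=\eps$. As in Ref.~\cite{ZZS}, a measured register $M$ selects the channel:
\begin{equation}\label{eq:N}
\N(\rho^{MKA})=\sum_{t\in V\cup\{+,-\}}\N_t\big(\bra t\rho\ket t^M\big).
\end{equation}

The remainder of the paper runs as follows. We state two upper bounds for $\N$, deduce the main theorem, and then construct the $\Psi_t$. The lemmas are proved in the Supplemental Materials.

\begin{lemma}\label{lem:key}
If property 2 holds, then for every $\ell$ each output of $\N^{\otimes\ell}$ has deficit at most $\ell\eps$.
\end{lemma}
So the encryption works even if the key registers are entangled with all the other inputs.

\begin{lemma}\label{lem:few}
If property 1 holds, then $\C_P^{(k)}(\N)\le\eps+\eps P$ for all $k\le n$ and $P\ge0$.
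\end{lemma}

{\bf Proof of main theorem---}The Holevo information of an ensemble is at most the average deficit of its outputs. So Lemma~\ref{lem:key} gives $\C(\N)\le\eps$. Choosing $+$ and $-$ with equal probability gives $\C^{(1)}(\N)\ge\eps$. This proves Eq.~(\ref{eq:a}), and Lemma~\ref{lem:few} then gives Eq.~(\ref{eq:b}).

For the lower bounds put $P_*=\log d$. By Eq.~(\ref{eq:key}),
\begin{equation}\label{eq:Pstar}
c\le P_*\le c+\eps m/20+O(\log m).
\end{equation}
Take $\mathbf t$ and $\rho$ from property 3, and write $\omega=\Psi_{\mathbf t}(\rho)$ and $\Delta(\omega)=\ell g$. In $\ell$ uses of $\N$, set the switches to $\mathbf t$, send $\rho$ on $A^\ell$, and let $K^\ell$ be maximally entangled with $R$. This input has entropy $\ell P_*$. For this one-element ensemble, the expression in Eq.~(\ref{eq:shor}) is $I(R;O^\ell)$.

The receiver knows the labels $f$, so he can measure $R$ in the complex conjugates of the bases used by the channel. He obtains the uniformly distributed keys $z_1,\dots,z_\ell$. Given these, $B^\ell$ is in the state $\omega$ conjugated by $W_{z_1}\otimes\dots\otimes W_{z_\ell}$. By data processing,
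\[
I(R;O^\ell)\ge S\big(\T_d^{\otimes\ell}(\omega)\big)-S(\omega)\ge\ell(g-\eps).
\]
The second step uses Lemma~\ref{lem:key}, since the output of $\N^{\otimes\ell}$ is $\T_d^{\otimes\ell}(\omega)$ together with uniform labels. Hence $\C^{(\ell)}_{P_*}(\N)\ge g-\eps$. Concavity in $P$ now gives
\begin{equation}\label{eq:slope}
\C_P^{(\ell)}(\N)\ge\eps+\frac{g-2\eps}{P_*}\,P\qquad(0\le P\le P_*).
\end{equation}

Let $m$ grow. Then $P_*\ge m/5$ eventually exceeds $P_0$. Since $\eps m/20\le\eps c/4$, the slope in Eq.~(\ref{eq:slope}) is at least
\[
\frac{1-\eps/4-o(1)}{1+\eps/4+o(1)},
\]
which eventually exceeds $1-\eps$. This proves Eq.~(\ref{eq:c}). If $n=1$, the two-use input of property 3 gives a slope of at least
\[
\frac{1/5-1/200-o(1)}{\log82+1/200+o(1)},
\]
which eventually exceeds $1/33$. This proves Eq.~(\ref{eq:d}).

{\bf Construction of $\Psi_t$---}Each $\Psi_t$ is assembled from $m$ small channels, which we call \emph{cells}. Let $q\ge2$ be a power of two, and let $G=(G_1,\dots,G_q)$ be a tuple of $D\times D$ matrices. On $\mathbb C^D\otimes\mathbb C^D$ set
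\[
T_x=\begin{cases}G_x\otimes I,&x\le q/2,\\ I\otimes G_x,&x>q/2,\end{cases}
\qquad X_{xy}=T_x^\dagger T_y-\delta_{xy}I.
\]
Put $H=q^{-1}\sum_xT_x^\dagger T_x$ and $\theta=(1+9/\sqrt q)^{-1}$. The cell of $G$ is
\begin{equation}\label{eq:cell}
\Gamma_G(\rho)=\frac\theta q\sum_{x,y}\tr(T_y\rho T_x^\dagger)\ket y\!\bra x+\tr[(I-\theta H)\rho]\,\frac Iq .
\end{equation}

A \emph{Gaussian tuple} is one in which all matrix entries are independent, circularly symmetric complex Gaussians of variance $1/D$. For $s$ cells and $u=(x_1,y_1,\dots,x_s,y_s)$, let $X_u=X_{x_1y_1}\otimes\dots\otimes X_{x_sy_s}$, where each factor is formed from the tuple of its own cell.

\begin{lemma}\label{lem:gauss}
Fix $q$, $r$ and $s\ge1$. Assign to each of $s$ cells one of a collection of independent Gaussian tuples, with repetitions allowed. With probability tending to 1 as $D\to\infty$,
\begin{equation}\label{eq:haag}
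\Big\|\sum_ua_u\otimes X_u\Big\|\le9^s\Big(\sum_u\|a_u\|^2\Big)^{1/2}
\end{equation}
holds simultaneously for all $r\times r$ matrices $a_u$.
\end{lemma}
This plays the part of Haagerup's inequality in Refs.~\cite{Collins,Wang}. The matrix coefficients deal with the receiver's entanglement. The repetitions deal with repeated uses of one channel.

Call a tuple \emph{good} if Eq.~(\ref{eq:haag}) holds, with scalar $a_u$, for one copy and for two copies of its cell. Write $G^{\mathsf T}=(G_1^{\mathsf T},\dots,G_q^{\mathsf T})$.

\begin{lemma}\label{lem:cell}
The cell of a good tuple is a channel. Every output of a tensor product of $L$ such cells has deficit at most $L\log82$. If $G$ and $G^{\mathsf T}$ are good and $q$ exceeds an absolute constant, then $\Gamma_G\otimes\Gamma_{G^{\mathsf T}}$ maps a maximally entangled state to a state of deficit at least $2/5$.
\end{lemma}
The last statement holds because the two halves of the list $T_x$ commute, which puts most of the output in a proper subspace. Maximally entangled inputs and rank bounds are established tools for nonadditivity~\cite{HW,rank}.

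To keep the key as short as the deficit, we must compare the R\'enyi entropy $S_\alpha(\omega)=-\nu^{-1}\log\|\omega\|_\alpha$ with the minimum output von Neumann entropy $S_{\min}$.

\begin{lemma}\label{lem:renyi}
For every $q$ and $\xi>0$ there is $\alpha\in(1,2]$ with the following property. If $\Lambda$ is a tensor product of any number $L$ of channels of output dimension $q$, then every output $\omega$ of $\Lambda\otimes\I_R$ satisfies $S_\alpha(\omega)\ge S_{\min}(\Lambda)-L\xi$.
\end{lemma}
This is a variant of the continuity estimate of Cheng and Tomamichel~\cite{CT}. The method of proof, tilting a state and then repairing it one site at a time, is theirs. We give a proof because we need $\alpha$ to be independent of the input and environment dimensions.

We now choose the parameters in order. Take $q$ large enough for Lemma~\ref{lem:cell}, and so that
\[
\log(1+81q^{-\eps/2})\le\eps/20.
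\]
Take $\alpha$ from Lemma~\ref{lem:renyi} with $\xi=\eps/20$. Given $m$, put $b=m\log q$ and
\begin{align*}
\mu&=(1+81q^{-\eps/2})^m(1+81q)^{n-1},\\
d_0&=\lceil250\,b\mu/\eps^3\rceil,\qquad r_0=\lceil q^{8nm/\eps}\rceil .
\end{align*}
Then $\log d_0\le\eps m/20+O(\log m)$.

If $n\ge2$, let $V$ be the vertex set of the complete graph on $m+1$ vertices. If $n=1$, use two vertices joined by $m$ parallel edges. Draw an independent Gaussian tuple $G$ for each edge. Place the cell $\Gamma_G$ at one end of the edge and $\Gamma_{G^{\mathsf T}}$ at the other. Let $\Phi_t$ be the tensor product of the $m$ cells at the vertex $t$, and set
\[
\Psi_t=\T_{d_0}\circ\Phi_t .
\]
The key of $\T_{d_0}$ is never revealed. It is noise that removes the small gains still available to short blocks.

In a product $\Phi_{\mathbf t}$ with $\mathbf t\in V^k$ and $k\le n$, call a cell \emph{matched} if the other end of its edge occurs in $\mathbf t$. Each of the $k$ uses has at most $n-1$ matched cells. Among the unmatched cells, no edge contributes both $G$ and $G^{\mathsf T}$. The transpose of a Gaussian tuple is Gaussian, so Lemma~\ref{lem:gauss} applies to every set of unmatched cells.

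There are only finitely many such sets. We can therefore fix $D$ and a realization in which all tuples and their transposes are good, and in which Eq.~(\ref{eq:haag}) holds with $r=r_0$ for all these sets. Property 1 follows from this choice, as shown in the Supplemental Materials.

Finally, define
\[
c=\sup_{\ell\ge1}\ \max_{\mathbf t\in V^\ell}\ \max_\rho\ \frac1\ell\,\Delta(\Phi_{\mathbf t}(\rho)).
\]
We never need its exact value. Lemma~\ref{lem:cell} gives $c\le m\log82$. Using every vertex once, with a maximally entangled state on every edge, gives a deficit of at least $m/5$ per use. This proves Eq.~(\ref{eq:crange}), and for $n=1$ it takes only two uses.

By definition $S_{\min}(\Phi_{\mathbf t})\ge\ell(b-c)$. Lemma~\ref{lem:renyi} with $L=\ell m$ then gives property 2, because a mixture of unitaries cannot increase a Schatten norm. The deficit is convex, so some pure input to some $\Phi_{\mathbf t}$ has deficit at least $c-1$ per use. The map $\T_{d_0}$ raises the entropy by at most $\log d_0$ per use. This gives both parts of property 3.

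{\em Conclusion.---}For channels of additive classical capacity, the elementary bound $\C_P-\C_P^{(n)}\le P$ cannot be improved, whatever the values of $n$ and $P$. No fixed number of shots approximates $\C_P$ on this class, either within a constant factor or within a constant number of bits uniformly in $P$.

As in Ref.~\cite{ZZS}, additivity here refers to copies of one channel. We have not tried to control the dimensions. We also do not know whether the constant $1/33$ for two shots can be brought close to 1.

\clearpage
\onecolumngrid
\setcounter{equation}{0}
\renewcommand{\theequation}{S\arabic{equation}}
\begin{center}
\large\textbf{Supplemental Materials}
\end{center}

Throughout, $\mathcal D$ denotes a channel that replaces its input by the maximally mixed state of the relevant output system.

\subsection{Proof of Lemma~\ref{lem:key} in Main Text}
We expand a product of maps into centered terms and interpolate each term. Expansions of this kind appear in work on multipartite convex splitting and decoupling~\cite{CGB}.

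\begin{proof}
Let $\mathcal P$ be the Hilbert--Schmidt orthogonal projection $\mathcal P(Y)=(I_K/d)\otimes\tr_KY$ on operators on $KB$. Then $\mathcal K_f\circ\mathcal P=\T_d\circ\tr_K$, so
\begin{equation}\label{eq:three}
\mathcal K_f=\mathcal D\circ\tr_K+(\T_d-\mathcal D)\circ\tr_K+\mathcal E_f,\qquad \mathcal E_f=\mathcal K_f\circ(\I-\mathcal P).
\end{equation}
Put $\delta=\sqrt{5b/d}$. By the choice of $\T_d$ we have $\|(\T_d-\mathcal D)(Y)\|_2\le\delta\|Y\|_2$. We claim that also
\begin{equation}\label{eq:Etwo}
\E_f\|\mathcal E_f(Y)\|_2^2\le\delta^2\|Y\|_2^2 .
\end{equation}
It suffices to take $Y=\sum_{Q\ne I}Q\otimes Y_Q$, where $Q$ runs over the Hermitian Pauli basis of $K$. Then $\|Y\|_2^2=d\sum_Q\|Y_Q\|_2^2$. The 2-design property gives
\[
\E_f\bra zU_fQU_f^\dagger\ket z\bra{z'}U_fQ'U_f^\dagger\ket{z'}=\delta_{QQ'}\,\frac{d\,\delta_{zz'}-1}{d^2-1}.
\]
Therefore
\[
\E_f\|\mathcal K_f(Y)\|_2^2=\frac1{d^2-1}\sum_Q\Big(d^2\|Y_Q\|_2^2-\Big\|\sum_zW_zY_QW_z^\dagger\Big\|_2^2\Big)\le\frac d{d^2-1}\|Y\|_2^2 .
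\]
Since $d/(d^2-1)\le2/d\le\delta^2$, Eq.~(\ref{eq:Etwo}) follows.

For an operator $Y_{\mathbf f}$ that depends on independent uniform labels $\mathbf f$, write $\|Y\|_{(p)}=(\E_{\mathbf f}\|Y_{\mathbf f}\|_p^p)^{1/p}$. Consider a tensor product of $j$ maps, each equal to $\T_d-\mathcal D$ or to $\mathcal E_{f_i}$ with its own label. View it as a map from $\|\cdot\|_p$ to $\|\cdot\|_{(p)}$. For $p=1$ its norm is at most $2^j$, since each factor is a difference of two channels. For $p=2$ its norm is at most $\delta^j$, since norms of Hilbert space operators multiply under tensor products.

The Riesz--Thorin theorem for noncommutative $L^p$ spaces~\cite{PX} says that the logarithm of this norm is convex in $1/p$. As $1/\alpha=(1-2\nu)\cdot1+2\nu\cdot\frac12$, the norm for $p=\alpha$ is at most $(2\delta^{2\nu})^j$.

Now fix $\mathbf t\in V^\ell$ and any input on $(KA)^\ell$. Let $\omega$ be the state of $(KB)^\ell$ after $\Psi_{\mathbf t}$, and let $\zeta_{\mathbf f}=(\bigotimes_i\mathcal K_{f_i})(\omega)$. Expand $\zeta_{\mathbf f}$ by Eq.~(\ref{eq:three}). There are $\binom\ell j2^j$ terms in which exactly $\ell-j$ uses take the first summand. Each is the tensor product of two operators. One is the maximally mixed state on those $\ell-j$ outputs, of $\alpha$-norm $2^{-\nu b(\ell-j)}$. The other is one of the maps just considered, applied to a marginal of $\omega$. That marginal is an output of $j$ of the channels $\Psi_t$, together with some idle registers $K$, so property 2 bounds its $\alpha$-norm. Summing the terms and using Eq.~(\ref{eq:key}),
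\[
2^{\nu b\ell}\|\zeta\|_{(\alpha)}\le\Big[1+4\big(\delta^22^{c+\eps m/20}\big)^\nu\Big]^\ell\le\Big(1+\frac{2\eps\nu}3\Big)^\ell .
\]
The labels are uniform, so the deficit of the output on $(FB)^\ell$ is $\E_{\mathbf f}\Delta(\zeta_{\mathbf f})$. From $S\ge S_\alpha$ and Jensen's inequality,
\[
\E_{\mathbf f}\Delta(\zeta_{\mathbf f})\le\frac1\nu\log\big(2^{\nu b\ell}\|\zeta\|_{(\alpha)}\big)\le\frac{2\ell\eps}{3\ln2}\le\ell\eps .
\]
A use with switch value $\pm$ contributes a tensor factor of deficit $\eps$. So the bound holds for every string of switch values. A general output of $\N^{\otimes\ell}$ is a mixture over these strings, and the deficit is convex.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:few} in Main Text}
\begin{proof}
For $\N^{\otimes k}$, the first term of Eq.~(\ref{eq:shor}) is at most $k\log|O|$. So it suffices to show, for each pure input $\phi$ on $(MKA)^kR$, that
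\begin{equation}\label{eq:fewgoal}
k\log|O|-S(O^k|R)\le k\eps+\eps S(\phi^R).
\end{equation}
The labels $\mathbf f$ are uniform and independent of $R$. Hence the left side is the average over $\mathbf f$ of $kb-S(B^k|R)$.

Fix $\mathbf f$. The channel can be implemented by first measuring every $M$. One then measures $K$ in the basis labeled by $f$ in each use with $t\in V$, and measures $KA$ in any fixed basis in each use with $t=\pm$. These measurements have rank one. Each outcome therefore leaves a pure state $\psi$ of $R$ and the $k'\le k$ unmeasured registers $A$, and the states $\psi^R$ average to $\phi^R$.

Given the outcome, the output is obtained by applying $k'$ of the channels $\Psi_t$ to $\psi$, applying Pauli operators, and adjoining $k-k'$ states $\tau_\pm$. By property 1 it satisfies
\[
kb-S(B^k|R)\le k'\eps+\eps S(\psi^R)+(k-k')\eps .
\]
We average over the outcomes. Concavity of the conditional entropy and of the entropy gives Eq.~(\ref{eq:fewgoal}).
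\end{proof}

\subsection{Proof of Lemma~\ref{lem:gauss} in Main Text}
We compare moments with those of a single Gaussian matrix, following an idea of Haagerup and Thorbj{\o}rnsen~\cite{HT}. For one such matrix $G_0$, it is standard that $\E\|G_0\|\to2$. Gaussian concentration then gives $\Pr(\|G_0\|>3)\to0$, and $(\E\|G_0\|^k)^{1/k}\to2$ whenever $1\le k=o(D)$.

\begin{proof}
Let $Y_u=\bigotimes_{i=1}^sT_{x_i}^\dagger T_{y_i}$. This operator contains $2s$ letters, each of the form $G_x$ or $G_x^\dagger$. It acts on $2s$ copies of $\mathbb C^D$, which we call legs. Let $\gamma$ be a partial pairing of letters without a dagger with letters carrying one. Define $Y_u^\gamma$ by replacing, in each matrix element of $Y_u$, the product of each two paired entries by its expectation. The Wick product is
\[
\wick{Y_u}=\sum_\gamma(-1)^{|\gamma|}Y_u^\gamma .
\]

First we show that $\|X_u-\wick{Y_u}\|\to0$ in probability. A pair inside a cell replaces $T_x^\dagger T_y$ by $\delta_{xy}I$. So the pairings that contain only such pairs sum to $X_u$.

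Suppose that $\gamma$ has $j\ge1$ pairs joining different cells, and carry out the replacements inside cells first. A pair gives zero unless its letters come from the same matrix, and
\[
\E\,(G_x)_{ik}\overline{(G_x)_{i'k'}}=\delta_{ii'}\delta_{kk'}/D .
\]
Thus each of the $j$ pairs gives a factor $1/D$, identifies two row indices, and identifies two column indices. The only summed indices in a matrix element of $Y_u$ are the middle indices of products $G_x^\dagger G_y$, and these are row indices. A closed loop of indices therefore passes through no column index. It follows that it contains no unpaired letter, and that each pair lies on at most one loop. Each loop uses at least two pairs, since the pairs join different cells. So the number $\lambda$ of loops is at most $j/2$.

Every other strand of indices joins an input leg to an output leg. Hence $Y_u^\gamma$, if nonzero, is $D^{\lambda-j}$ times a permutation of the legs times a tensor product of words in the unpaired letters. When all matrices have norm at most 3, its norm is at most $3^{2s}D^{-1/2}$. This proves the claim.

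Next fix the coefficients, and write $|a|=(\sum_u\|a_u\|^2)^{1/2}$. Sort the $u$ into $4^s$ classes, according to which of their $2s$ indices are at most $q/2$. Within a class, each letter acts on a fixed leg. Suppose for now that $a$ is supported on one class, and put $\Sigma=\sum_ua_u\otimes\wick{Y_u}$.

By Wick's theorem~\cite{Janson}, the expectation of a product of Wick products is a sum of products of covariances. The sum runs over the complete pairings that have no pair inside a single factor. Apply this to the $2p$ factors in $\E\tr(\Sigma\Sigma^\dagger)^p$. For a pairing $\pi$, the sum over matrix entries vanishes unless paired letters come from the same matrix. If they do, it equals a power $w(\pi)$ of $D$ that depends only on $\pi$ and the class. Hence
\[
\E\tr(\Sigma\Sigma^\dagger)^p\le r\sum_\pi w(\pi)\sum_{u^1,\dots,u^{2p}}\ \prod_{i=1}^{2p}\|a_{u^i}\|,
\]
where the inner sum requires the indices paired by $\pi$ to be equal.

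By the Cauchy--Schwarz inequality, contracting two tensors over all their common indices gives a tensor whose Euclidean norm is at most the product of their norms. No pair of $\pi$ lies inside one factor. Merging the factors one at a time therefore bounds the inner sum by $|a|^{2p}$.

Let $Y_0$ be obtained from a $Y_u$ in the class by replacing all matrices by one Gaussian matrix $G_0$. The sum of the positive numbers $w(\pi)$ over \emph{all} complete pairings is $\E\tr(Y_0Y_0^\dagger)^p$. Thus
\[
\E\|\Sigma\|^{2p}\le r\,|a|^{2p}\,\E\tr(Y_0Y_0^\dagger)^p\le r\,|a|^{2p}D^{2s}\,\E\|G_0\|^{4sp}.
\]
Take $p=\lceil\sqrt D\rceil$. Then $(\E\|\Sigma\|^{2p})^{1/(2p)}\le(4^s+o(1))|a|$. By Markov's inequality, for any fixed $\eta>0$ we have $\|\Sigma\|\le(1+\eta)4^s|a|$ with probability tending to 1.

For general $a$, summing over the classes costs a factor $2^s$, by the Cauchy--Schwarz inequality. Together with the first step, this shows for each fixed $a$ and $\eta>0$ that $\|\sum_ua_u\otimes X_u\|\le(1+\eta)8^s|a|$ with probability tending to 1.

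The coefficients form a finite-dimensional normed space that does not depend on $D$. Apply the last bound on a finite $\eta$-net of its unit sphere. By linearity the bound then holds for all $a$, with the constant $8^s(1+\eta)/(1-\eta)$. For $\eta=1/17$ this is at most $9^s$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:cell} in Main Text}
\begin{proof}
We have $H-I=q^{-1}\sum_xX_{xx}$, so Eq.~(\ref{eq:haag}) gives $\|H-I\|\le9/\sqrt q$. Hence $\theta H\le I$, both terms of Eq.~(\ref{eq:cell}) are completely positive, and their traces add to $\tr\rho$. So $\Gamma_G$ is a channel. Substituting $T_x^\dagger T_y=X_{xy}+\delta_{xy}I$ gives
\begin{equation}\label{eq:split}
\Gamma_G=\mathcal D+\theta\,\mathcal P_0\circ\mathcal X,\qquad\mathcal X(\rho)=\frac1q\sum_{x,y}\tr(\rho X_{xy})\ket y\!\bra x,
\end{equation}
where $\mathcal P_0$ is the orthogonal projection onto traceless $q\times q$ matrices.

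Let $\Theta_G$ be the image of the swap operator under the adjoint of $\Gamma_G\otimes\Gamma_G$. By Eq.~(\ref{eq:split}),
\[
\Theta_G=\frac Iq+\frac{\theta^2}{q^2}\Big(\sum_{x,y}X_{xy}\otimes X_{yx}-\frac1q\sum_{x,y}X_{xx}\otimes X_{yy}\Big).
\]
The coefficients in the parentheses have Euclidean norm $\sqrt{q^2-1}$. So Eq.~(\ref{eq:haag}) with $s=2$ gives $\|\Theta_G\|\le82/q$. If $\omega$ is the output of $L$ cells on the input $\rho$, then $\tr\omega^2$ is the expectation, in the state $\rho\otimes\rho$, of a tensor product of $L$ such operators. Hence $\tr\omega^2\le(82/q)^L$. As $S(\omega)\ge-\log\tr\omega^2$, we get $\Delta(\omega)\le L\log82$.

For the last statement, let $\ket\Omega$ be the standard maximally entangled vector of two copies of $\mathbb C^D\otimes\mathbb C^D$. Then
\[
(T_x\otimes T_y^{\mathsf T})\ket\Omega=(T_xT_y\otimes I)\ket\Omega .
\]
If $x\le q/2<y$, then $T_xT_y=T_yT_x$. So these $q^2$ vectors span at most $3q^2/4$ dimensions.

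Consider the part of $(\Gamma_G\otimes\Gamma_{G^{\mathsf T}})(\ket\Omega\!\bra\Omega)$ in which both cells apply the first term of Eq.~(\ref{eq:cell}). Up to transposition it is proportional to the Gram matrix of these vectors, so it has rank at most $3q^2/4$. Call its trace $1-\eta$. The bound on $\|H-I\|$ holds for both cells, so for $q>81$,
\[
1-\eta\ge\Big(\frac{1-9/\sqrt q}{1+9/\sqrt q}\Big)^2 .
\]
The entropy of the whole output is at most $(1-\eta)\log(3q^2/4)+\eta\log q^2+h(\eta)$. Its deficit is therefore at least $(1-\eta)\log(4/3)-h(\eta)$. This exceeds $2/5$ for all large $q$, because $\log(4/3)>0.41$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:renyi} in Main Text}
\begin{proof}
By convexity of $\|\cdot\|_\alpha$ we may assume that the input is pure. We may also drop $R$. Indeed, $\omega$ has the same nonzero spectrum as the output of the complementary channel $\Lambda^c$ on the reduced input. The $\alpha$-norm of an output of $\Lambda^c$ is largest on a pure input, and there it equals that of the output of $\Lambda$.

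Let $B_iE_i$ be the output and environment of the $i$th channel, and let $\Pi_i$ project onto the range of its Stinespring isometry. The input gives a unit vector $\ket\psi$ on $B^LE^L$ that is fixed by every $\Pi_i$ and has marginal $\omega$ on $B^L$. Put
\[
\beta=\frac{\alpha-1}2,\qquad z=\tr\omega^\alpha,\qquad\ket\varphi=z^{-1/2}\omega^\beta\ket\psi .
\]
The unit vector $\ket\varphi$ has marginal $\tau=\omega^\alpha/z$ on $B^L$. Positivity of the relative entropy gives $S(\tau)=-\alpha\tr\tau\log\omega+\log z\ge\alpha S(\tau)+\log z$. Hence
\begin{equation}\label{eq:escort}
S(\tau)\le S_\alpha(\omega).
\end{equation}

We show that $\ket\varphi$ is close to the range of each $\Pi_i$. Let $\omega_i=(I_{B_i}/q)\otimes\tr_{B_i}\omega$. This is the average of the $q^2$ conjugates of $\omega$ by Weyl operators on $B_i$. So $\omega_i\ge\omega/q^2$ and $\tr\omega_i^\alpha\le z$.

The vector $\ket{\varphi_i}=z^{-1/2}\omega_i^\beta\ket\psi$ is fixed by $\Pi_i$, because $\omega_i^\beta$ acts trivially on $B_iE_i$. Moreover,
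\[
\braket{\varphi_i|\varphi_i}=\frac{\tr\omega_i^{2\beta}\omega}z=\frac{\tr\omega_i^\alpha}z\le1,\qquad
\braket{\varphi|\varphi_i}=\frac{\tr\omega^{1+\beta}\omega_i^\beta}z\ge q^{-2\beta}.
\]
The last inequality uses operator monotonicity of $x^\beta$. It follows that $\bra\varphi\Pi_i\ket\varphi\ge1-\eta$, where $\eta=1-q^{2-2\alpha}$.

For $i=1,\dots,L$ in turn, apply to $B_iE_i$ the channel $Y\mapsto\Pi_iY\Pi_i+\tr[(I-\Pi_i)Y]\,\zeta_i$, where $\zeta_i$ is a fixed state supported in the range of $\Pi_i$. Earlier steps do not change the marginal on $B_iE_i$. By the gentle measurement lemma, step $i$ therefore moves the state by at most $v=2\sqrt\eta$ in trace distance. We take $\alpha$ close enough to 1 that $v\le1$.

Step $i$ preserves the joint marginal of the other outputs. So it changes $S(B^L)$ by the same amount as it changes the entropy of $B_i$ conditioned on them. By the continuity bound for conditional entropy~\cite{Winter}, this amount is at most
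\[
2v\log q+(1+v)\,h\Big(\frac v{1+v}\Big).
\]
This depends only on $q$ and $\alpha$, and is at most $\xi$ when $\alpha$ is close enough to 1.

The final state is supported in the range of $\bigotimes_i\Pi_i$, so its marginal on $B^L$ is an output of $\Lambda$. Hence $S_{\min}(\Lambda)\le S(\tau)+L\xi$, and Eq.~(\ref{eq:escort}) completes the proof.
\end{proof}

\subsection{Property 1 of $\Psi_t$}
Fix $k\le n$ and $\mathbf t\in V^k$. For a set $J$ of cells of $\Phi_{\mathbf t}$, and projectors $\Pi,\Pi'$ on $A^k$, define
\[
F_J(\Pi,\Pi')=q^{-|J|}\sum_u\|\Pi X_u\Pi'\|_2^2 .
\]
The sum runs over the $q^{2|J|}$ operators $X_u$ of the cells in $J$, extended by the identity on the other cells. Suppose that $J$ has $s$ unmatched and $s'$ matched cells, and that $\Pi,\Pi'$ have ranks at most $r,r'\ge1$. We first prove
\begin{equation}\label{eq:F}
F_J(\Pi,\Pi')\le w_J\,(rr')^{1/2+\eps/4},\qquad w_J=(81q^{-\eps/2})^s(81q)^{s'}.
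\end{equation}

Begin with $s'=0$. For empty $J$ the claim follows from $\|\Pi\Pi'\|_2^2\le\min(r,r')$. Otherwise Eq.~(\ref{eq:haag}) holds for $J$. With scalar coefficients it gives $\|X_u\|\le9^s$. It also gives $\sum_u|\bra\varphi X_u\ket{\varphi'}|^2\le81^s$ for all unit vectors $\ket\varphi,\ket{\varphi'}$ of $A^k$. Summing over bases of the two ranges,
\begin{equation}\label{eq:F1}
F_J\le rr'(81/q)^s .
\end{equation}

Suppose that $r,r'\le r_0$. Let $\{\ket{e_i}\}$ and $\{\ket{e'_j}\}$ be orthonormal bases of the ranges. Let $a_u$ be the matrix with entries $\overline{\bra{e_i}X_u\ket{e'_j}}$, padded with zeros to size $r_0$. Then $\|a_u\|\le9^s$. With $\ket v=\sum_i\ket i\ket{e_i}$ and $\ket{v'}=\sum_j\ket j\ket{e'_j}$, Eq.~(\ref{eq:haag}) gives
\begin{equation}\label{eq:F2}
F_J=q^{-s}\bra v\sum_ua_u\otimes X_u\ket{v'}\le q^{-s}\sqrt{rr'}\;9^s\,(q^{2s}81^s)^{1/2}=\sqrt{rr'}\;81^s .
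\end{equation}
Multiply Eq.~(\ref{eq:F1}) raised to the power $\eps/2$ by Eq.~(\ref{eq:F2}) raised to the power $1-\eps/2$. The result is Eq.~(\ref{eq:F}).

If instead $\max(r,r')>r_0$, then $(rr')^{\eps/4}\ge q^{2nm}\ge q^{2s}$. From $\|\Pi X_u\Pi'\|_2^2\le81^s\min(r,r')$ we obtain
\[
F_J\le(81q)^s\sqrt{rr'}\le(81/q)^s(rr')^{1/2+\eps/4},
\]
which again implies Eq.~(\ref{eq:F}).

For $s'>0$, write $X_u=X_{u'}X_{u''}$, where $u'$ refers to the matched cells and $u''$ to the unmatched ones. All tuples are good, so $\|X_{u'}\|\le9^{s'}$. Let $\Pi_{u'}$ project onto the range of $X_{u'}^\dagger\Pi$. It has rank at most $r$, and
\[
\|\Pi X_{u'}X_{u''}\Pi'\|_2^2\le81^{s'}\|\Pi_{u'}X_{u''}\Pi'\|_2^2 .
\]
Apply the case already proved to each of the $q^{2s'}$ values of $u'$. This gives Eq.~(\ref{eq:F}) in general.

Now let $\psi$ be a pure state on $A^kR$, let $\sigma$ be its marginal on $A^k$, and put $\omega=(\Psi_{\mathbf t}\otimes\I_R)(\psi)$. Restrict $R$ to the support of $\psi^R$. The relative entropy is at most the sandwiched R\'enyi divergence of order two~\cite{ML}. That is, for every positive definite $\tau$,
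\[
\tr\omega(\log\omega-\log\tau)\le\log\|\tau^{-1/4}\omega\tau^{-1/4}\|_2^2 .
\]
Taking $\tau=2^{-kb}I\otimes(\psi^R)^{1-\eps}$ gives
\begin{equation}\label{eq:Q}
kb-S(B^k|R)-\eps S(R)\le\log Q,\qquad Q=2^{kb}\big\|(\psi^R)^{-\frac{1-\eps}4}\,\omega\,(\psi^R)^{-\frac{1-\eps}4}\big\|_2^2 .
\end{equation}
It remains to show that $\log Q\le k\eps$.

Expand every cell by Eq.~(\ref{eq:split}), and index the terms by the set $J$ of cells that take the second summand. The Pauli expansion on $B^k$ of the term $J$ contains only operators that are nontrivial on exactly the cells of $J$. So the terms are orthogonal, and they remain so after $\T_{d_0}^{\otimes k}$ and after the weights on $R$ are applied.

Let $j(J)$ be the number of uses that contain a cell of $J$, and put $\delta_0^2=5b/d_0\le\eps^3/(50\mu)$. The map $\T_{d_0}^{\otimes k}$ multiplies the 2-norm of the term $J$ by at most $\delta_0^{j(J)}$. Omitting the maps $\theta\mathcal P_0$ can only increase that norm. In the Schmidt bases of $\psi$, the operator $\tr_{A^k}(\psi X_u)$ is the transpose of $\sigma^{1/2}X_u\sigma^{1/2}$. Altogether, with $a=(1+\eps)/2$,
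\[
Q\le\sum_J\delta_0^{2j(J)}Q_J,\qquad Q_J=q^{-|J|}\sum_u\tr\big(\sigma^aX_u\sigma^aX_u^\dagger\big).
\]
In particular $Q_\emptyset=\tr\sigma^{1+\eps}\le1$.

Let $\sigma_1\ge\sigma_2\ge\cdots$ be the eigenvalues of $\sigma$, continued by zeros, and let $\Pi_i$ project onto the first $i$ eigenvectors. Then $\sigma^a=\sum_i\lambda_i\Pi_i$ with $\lambda_i=\sigma_i^a-\sigma_{i+1}^a\ge0$. Put $a'=1/2+\eps/4$. Since $\sigma_i\le1/i$ and $i^{a'}-(i-1)^{a'}\le i^{a'-1}$,
\[
\sum_i\lambda_i\,i^{a'}=\sum_i\sigma_i^a\big[i^{a'}-(i-1)^{a'}\big]\le\sum_{i\ge1}i^{-1-\eps/4}\le\frac5\eps .
\]
So Eq.~(\ref{eq:F}) gives
\[
Q_J=\sum_{i,i'}\lambda_i\lambda_{i'}F_J(\Pi_i,\Pi_{i'})\le\frac{25}{\eps^2}\,w_J .
\]

The weight $w_J$ is a product over the uses. One use has at most $m$ unmatched and at most $n-1$ matched cells, so the weights of its subsets sum to at most $\mu$. Therefore
\[
Q\le1+\frac{25}{\eps^2}\Big[(1+\delta_0^2\mu)^k-1\Big]\le\Big(1+\frac{25\,\delta_0^2\mu}{\eps^2}\Big)^k\le\Big(1+\frac\eps2\Big)^k .
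\]
Hence $\log Q\le k\eps$, and property 1 follows from Eq.~(\ref{eq:Q}).\ \rule{0.5em}{0.5em}

\end{document}
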